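# How stable is non-monetary fair scheduling?

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the model of Skowron and Rzadca, in which organizations pool identical machines and run sequential, non-preemptive jobs greedily, in discrete time. Each organization is entitled to its Shapley value in the game defined by their strategy-proof utility. We ask what fraction of its stand-alone value every group of organizations can be guaranteed, both by the Shapley value and by the best possible division.

For arbitrary jobs, the best possible division guarantees 9/11, and this constant is tight. Such a division can be computed without knowing the sizes of unfinished jobs. The main step is to show that every greedy schedule obtains at least 9/11 of the optimal total utility, even against a clairvoyant preemptive schedule. This bound is also tight, and it answers a question left open by Skowron and Rzadca.

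If all jobs have the same size, the Shapley value guarantees 1/2, and no larger constant. With jobs of sizes 1 and 2, under the priority rule of the reference fair algorithm, it guarantees nothing: an organization with a positive stand-alone value can have a negative Shapley value.

**Keywords:** fair scheduling, cooperative game theory, Shapley value, approximate core, greedy algorithms, non-clairvoyance.

## 1 Introduction

Members of a computational consortium lend each other processors, and they remain free to leave, alone or in groups. Skowron and Rzadca [10] proposed to manage such a system without payments. They measure the performance of an organization by a utility $\psi_{sp}$ that is unaffected by cutting a job into consecutive pieces. The value of a coalition is the total utility it obtains on its own machines. The scheduler tries to give each organization its Shapley value, called its *contribution*. This approach was later turned into heuristics [11] and a broker for federated clouds [7].

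One motivation in [10] is that earlier non-monetary schedulers [1] protect against the departure of one organization, but not of a group. The Shapley value gives such protection in supermodular games [9], but the scheduling game is not supermodular [10, Proposition 5.5]. This raises a question that, to our knowledge, has not been studied: *how much can a group gain by rejecting the fair division and leaving, and how much of this gain could another division prevent?*

We measure the gain by the multiplicative approximate core, as used, for example, for matching games [12]. Games arising from linear programs have core allocations given by dual prices [4, 6], and we use this idea. However, a greedy schedule is not an optimal one, so the answer depends on how inefficient it can be.

The utilization of greedy schedules was studied by Hussein and Schwiegelshohn [3] and in [10, Theorem 6.2], where the tight ratio is 3/4. Summing over time gives 3/4 for $\psi_{sp}$, the best earlier bound we know of. Finding the right bound for $\psi_{sp}$ is left open in [10, Section 6]. The closest other result is Schwiegelshohn's almost tight factor 1.25 for total completion time weighted by job sizes [8]. That objective counts every job in full, whereas $\psi_{sp}$ counts only the work done before a given moment.

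**Our results are as follows.**

1. On identical machines, every greedy schedule obtains at least 9/11 of the optimal total utility, at every moment. The bound is tight (Theorem 3.1).
2. The total utility can always be divided so that each coalition gets 9/11 of its own optimum. No larger constant is possible (Theorem 4.1).
3. For jobs of equal size, the contributions give each coalition half of its value. No larger constant is possible (Theorem 5.2).
4. For jobs of sizes 1 and 2, the contributions under the priority rule of [10] have no such guarantee (Theorem 5.3). The Shapley value of a relaxed game, suitably scaled, guarantees 9/22 for all sizes (Corollary 5.4).

Results 2–4 concern the division at which a scheduler aims. We do not claim that a schedule can always deliver this division; an organization with no jobs, for instance, cannot receive any utility.

## 2 Preliminaries

**Organizations, machines, jobs.** Each organization $u$ in a finite set $\mathcal O$ owns $m_u\ge1$ identical machines and finitely many jobs. A job $j$ has an integer release time $r_j\ge0$ and an integer size $p_j\ge1$. *Slot* $t$ is the interval $[t-1,t)$. A job started at an integer time $s_j\ge r_j$ occupies one machine in slots $s_j+1,\dots,s_j+p_j$. A coalition $C\subseteq\mathcal O$ runs its members' jobs on their $m_C$ machines.

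A schedule is *greedy* if no machine is idle while a released job waits. In [10], the jobs of one organization must also start in the order of submission. Our guarantees do not need this restriction, and our examples respect it.

**Utilities.** Fix a time moment $T$. The utility $\psi_{sp}$ gives $T-t+1$ to the owner of each unit of work done in a slot $t\le T$. Hence, if $W_t$ is the work done in slots $1,\dots,t$, the total utility of a schedule is $\sum_{t=1}^TW_t$.

In a *greedy game*, each coalition $C$ uses some greedy schedule, and $v(C)$ is its total utility. Let $\mathrm{opt}(C)\ge v(C)$ be the largest total utility that $C$ can obtain if it knows all jobs in advance and may preempt and migrate them between slots.

**Contributions.** We write $\phi_u$ for the Shapley value of $u$ in $v$. Algorithm REF of [10] defines one particular greedy game. We use its selection rule for $\psi_{sp}$ [10, Figure 3]: in each coalition, a free machine goes to a waiting organization with the largest current difference between contribution and utility, both computed within that coalition. A job started at time $t$ has no utility at time $t$, so these priorities do not change within one time moment.

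**Stability.** For a vector $\xi$, we write $\xi(C)=\sum_{u\in C}\xi_u$.

**Definition 2.1.** A *division* is a vector $\xi\in\mathbb R^{\mathcal O}$ with $\xi(\mathcal O)=v(\mathcal O)$. It is *$\alpha$-stable* if $\xi(C)\ge\alpha\,v(C)$ for every coalition $C$.

**A relaxed game.** Let $z^+=\max(z,0)$. Summing over the jobs of $C$, define
$$A_C(c)=\sum_j\min\big(p_j,(c-r_j)^+\big),\qquad U_C(t)=\min_{c\in\{0,\dots,t\}}\big(A_C(c)+m_C(t-c)\big),$$
and let $\bar v(C)=\sum_{t=1}^TU_C(t)$. Any schedule, even a preemptive one, does at most $A_C(c)$ work by time $c$ and at most $m_C$ work in each later slot. Thus $W_t\le U_C(t)$, and
$$v(C)\le \mathrm{opt}(C)\le\bar v(C).\tag{1}$$

## 3 Total utility of greedy schedules

Consider two organizations with one machine each, and let $T=3$. At time 0, the first releases two unit jobs and the second releases one job of size 3. Working separately, they obtain $3+2=5$ and $3+2+1=6$. If they cooperate and start both unit jobs first, they obtain $3+3+2+1=9$. This is a possible run of REF, because all priorities are equal at time 0. We show that no instance is worse.

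**Theorem 3.1.** *Every greedy schedule of a coalition $C$ has total utility at least $\frac9{11}\bar v(C)\ge\frac9{11}\mathrm{opt}(C)$. The constant is tight.*

The example proves tightness. To prove the bound, we discard the jobs and keep two numbers for each slot: how many machines are busy, and how far the schedule lags behind $U_C$.

### 3.1 From schedules to profiles

Let $b_1,\dots,b_T\in\{0,\dots,m\}$. Slot $t$ is *full* if $b_t=m$, and a *block* is a maximal run of full slots. For $1\le i\le m$, the *level* $\ell_i(t)$ is the largest length of a run of full slots that ends at some slot $e\le t$ such that $b_s\ge i$ for all $s\in\{e,\dots,t\}$. The level is 0 if there is no such run; in particular, it is 0 if $b_t<i$.

**Definition 3.2.** A sequence $(b_t,D_t)_{t=1}^T$ is an *$m$-profile* if, with $D_0=0$, for every $t$,
$$0\le D_t\le\sum_{i=1}^m\ell_i(t)\qquad\text{and}\qquad D_t\le D_{t-1}+m-b_t .$$
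For a profile we write $W_t=b_1+\dots+b_t$ and $Z_t=9D_t-2W_t$.

**Proposition 3.3.** *Let $b_t$ be the number of busy machines in slot $t$ of a greedy schedule of $C$, and let $D_t=U_C(t)-W_t$. Then $(b_t,D_t)$ is an $m_C$-profile.*

**Proof.** We know that $D_t\ge0$. The second condition follows from $U_C(t)\le U_C(t-1)+m_C$. We prove the bound by the levels by induction on $t$. In a full slot, $D$ does not increase and no level decreases.

Suppose slot $t$ is not full. Every job released by time $t-1$ has started, so only the jobs running in slot $t$ contribute to $A_C(t)-W_t$. Each contributes at most its delay $s_j-r_j$. Let these delays be $d_1\ge d_2\ge\cdots$. Then $D_t\le A_C(t)-W_t\le\sum_i d_i$.

Among the $i$ jobs with the largest delays, let $j$ be the one started last. Slots $r_j+1,\dots,s_j$ are full, and all $i$ jobs run in slots $s_j+1,\dots,t$. Hence $\ell_i(t)\ge s_j-r_j\ge d_i$. ∎

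### 3.2 Three inequalities for profiles

We need a numerical lemma, which is proved in Section 3.3. For $z\ge0$, let $\Delta(z)$ be the linear interpolation of $k(k+1)/2$ between consecutive integers $k$. If $f$ is the fractional part of $z$, then
$$\Delta(z)=\tfrac12z(z+1)+\tfrac12f(1-f)\le\tfrac12\left(z+\tfrac12\right)^2 .$$

**Lemma 3.4.** *Let $h\ge1$ and $n\ge0$ be integers, let $0\le q\le\frac56(h-1)$, and put*
$$\sigma=\frac{(h+n-q)(h+n-q+1)}{9h-6q}.$$
*If $\sigma<n$, then $n(n+1)+9\Delta(n-\sigma)\le9h\sigma$.*

**Proposition 3.5.** *In every $m$-profile whose longest block has length $h$, with $h=0$ if there is no block,*
$$\text{(a) }\ 3D_T\le W_T,\qquad\text{(b) }\ Z_T\le\tfrac53mh,\qquad\text{(c) }\ \sum_{t=1}^TZ_t\le0 .$$

By Proposition 3.3, part (c) says that $9\bar v(C)\le11\sum_tW_t$, which is Theorem 3.1. Part (a) is the 3/4 bound on utilization. Intuitively, parts (a) and (b) limit the lag that a long block can inherit from the shorter blocks before it.

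**Proof.** We use induction on the number of blocks, for all $m$ and $T$ at once. If there is no block, then $D\equiv0$ and the claims hold.

*Decomposition.* Let the first longest block consist of slots $a+1,\dots,a+h$, and let $n=T-a-h$. The first $a$ slots form a profile, the *prefix*. It has fewer blocks, each of length at most $h-1$. For $0\le g\le n$, define
$$x_g=\min(b_{a+h},\dots,b_{a+h+g}),\qquad E_g=\min(D_{a+h+g},\,hx_g),$$
$$I_g=\sum_{s=1}^g(m-x_s),\qquad V_g=W_a+m(h+g)-I_g .$$
The sequence $x_g$ is non-increasing. Therefore
$$E_0\le D_a,\qquad E_g\le E_{g-1}+m-b_{a+h+g},\qquad E_g\le D_a+I_g.\tag{2}$$

An *excursion* is a maximal run of slots $t=a+h+g$ with $b_t>x_g$. During an excursion $x_g$ equals a constant $x$, and $b=x$ in the slot just before it. In a slot outside the excursions, at most $x_g$ levels are positive and each is at most $h$, so $D_t=E_g$.

Within an excursion, put $b'_t=b_t-x$ and $D'_t=D_t-E_g=(D_t-hx)^+$. We claim that this is an $(m-x)$-profile. Its full slots are the original full slots of the excursion. Its $i$-th level equals $\ell_{x+i}(t)$, because $b=x$ just before the excursion. The first $x$ original levels sum to at most $hx$, which gives the first condition of Definition 3.2. The second condition is inherited, since $(D-hx)^+=0$ just before the excursion.

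Each excursion has fewer blocks than the whole profile, so the induction hypothesis applies to it. Let primed symbols refer to the excursion containing slot $t=a+h+g$, and let them be zero if there is none. Then
$$D_t=E_g+D'_t,\qquad W_t\ge V_g+W'_t.\tag{3}$$

*Part (a).* Let $x=x_n$ and $y=m-x$. Let $h'\le h$ be the length of the longest block in the excursion containing slot $T$, with $h'=0$ if there is no such block. Put
$$n'=n-h',\qquad \mu=\min(hx,\,yn'),\qquad V=W_a+mh+xn'.$$
By (2), $E$ grows by at most $y$ in each of the last $n$ slots, and it does not grow in the full ones. Thus
$$E_n\le hx,\qquad E_n\le D_a+\mu,\qquad V_n\ge V+xh'.$$
If $\mu>0$, then, as in the utilization proof of [10],
$$mh+xn'\ge\mu\left(\frac mx+\frac xy\right)=\mu\left(1+\frac yx+\frac xy\right)\ge3\mu .$$
The inequality $mh+xn'\ge3\mu$ also holds for $\mu=0$. By induction $W_a\ge3D_a$, so $V\ge3E_n$. Adding (a) for the last excursion and using (3), we get (a).

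*Part (b).* We have $9E_n\le3hx+6D_a+6\mu$ and $W_a\ge3D_a$, so
$$9E_n-2V\le3hx-2mh+6\mu-2xn'.$$
If $\mu=0$, the right side is at most $mh$. Otherwise it is at most $3hx-2mh+\mu(6-2x/y)$. This expression is linear in $\mu\in[0,hx]$. At $\mu=0$ it is at most $mh$. At $\mu=hx$ it equals $h(9x-2m-2x^2/y)$, which is at most $\frac53mh$ because $6x^2-16xy+11y^2\ge0$.

Moreover, $V\ge3E_n$ gives $9E_n-2V\le3E_n\le3hx$. By (3) and by (b) for the last excursion,
$$Z_T\le\min\left(\tfrac53mh,\ 3hx\right)+h'\left(\tfrac53y-2x\right).$$
If $\frac53y\le2x$, we are done. Otherwise $h'\le h$ gives $Z_T\le hx+\frac53hy\le\frac53mh$.

*Part (c).* Let $q=Z_a^+/(2m)$. Parts (a) and (b) for the prefix give
$$D_a\ge\tfrac23mq,\qquad 0\le q\le\tfrac56(h-1).\tag{4}$$
We first show that the prefix satisfies
$$\sum_{t\le a}Z_t\le-mq(q-1).\tag{5}$$
If $q=0$, this is (c) for the prefix. Otherwise $a\ge1$ and slot $a$ is not full. Append $k=\lfloor q\rfloor$ copies of $(b_a,D_a)$ to the prefix. This changes no level and creates no block, so (c) applies to the extended profile. It gives
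$$\sum_{t\le a}Z_t\le mk(k+1)-2mqk\le-mq(q-1),$$
where the last step is $(q-k)^2\le q-k$. This proves (5).

For $1\le i\le h$ we have $Z_{a+i}\le2mq-2mi$. For $t=a+h+g$ with $g\ge1$, (3) gives
$$Z_t\le2mq-2m(h+g)+9(E_g-D_a)+2I_g+Z'_t .$$
By induction, the terms $Z'_t$ have a non-positive sum over each excursion. Put $N=(h+n-q)(h+n-q+1)$. Summing these bounds together with (5), we obtain
$$\sum_{t=1}^TZ_t\le-mN+\sum_{g=1}^n\big(9(E_g-D_a)+2I_g\big).\tag{6}$$

We have two upper bounds on $E_g-D_a$: it is at most $I_g$ by (2), and at most $hx_g-\frac23mq$ by (4). We use the first for early slots and the second for late slots. Let
$$\sigma=\min\left(n,\ \frac N{9h-6q}\right),\qquad\theta_g=\min\big(1,(g-n+\sigma)^+\big).$$
The weights $\theta_g\in[0,1]$ are non-decreasing. They satisfy $\sum_{g=1}^n\theta_g=\sigma$ and $\sum_{g=1}^n(1-\theta_g)g=\Delta(n-\sigma)$.

For $1\le i\le m$, let $e_i$ be the number of $g\in\{1,\dots,n\}$ with $x_g\ge i$. Then $x_g=|\{i:e_i\ge g\}|$ and $I_g=\sum_i(g-e_i)^+$. Combine the two bounds with weights $1-\theta_g$ and $\theta_g$. The last sum in (6) is then at most $\sum_{i=1}^mF(e_i)$, where
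$$F(e)=\sum_{g=1}^n(11-9\theta_g)(g-e)^++9h\sum_{g=1}^e\theta_g-6q\sigma .$$

The function $F$ is convex on $\{0,\dots,n\}$, so it suffices to show that $F(n)\le N$ and $F(0)\le N$. We have $F(n)=(9h-6q)\sigma\le N$, and
$$F(0)=n(n+1)+9\Delta(n-\sigma)-6q\sigma .$$
If $\sigma=n$, then $F(0)\le n(n+1)\le N$. If $\sigma<n$, Lemma 3.4 gives $F(0)\le(9h-6q)\sigma=N$. Hence the right side of (6) is non-positive. ∎

### 3.3 Proof of Lemma 3.4

If $h=1$, then $q=0$ and $n-\sigma=(6n-n^2-2)/9<1$. Thus $\Delta(n-\sigma)=n-\sigma$, and the claim reduces to $(n-2)^2\ge0$.

Let $h\ge2$. Put $R=n+\frac12$ and $d=h-q$. Then
$$\frac{h+5}6\le d\le h,\qquad \sigma=\frac{(R+d)^2-\frac14}{3(h+2d)} .$$
The derivative of $\sigma$ in $d$ has the sign of $(R+d)(h+d-R)+\frac14$. By the bound on $\Delta$, it suffices to prove $\Phi(\sigma)\ge0$, where
$$\Phi(z)=9hz-\tfrac92(R-z)^2-R^2+\tfrac14 .$$
The function $\Phi$ increases for $z\le R$, and $\sigma<R$. So in each case below it is enough to find $z\le\sigma$ with $\Phi(z)\ge0$.

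*Case 1: $R\le7h/6$.* Here $\sigma$ increases in $d$. Put $B=R+h/6\le4h/3$. Taking $d=(h+5)/6$, we get
$$\sigma\ge\frac{(B+\frac13)(B+\frac43)}{4h+5}\ge\frac{B^2}{4h}=:z .$$
Let $\nu=h/(6B)\in(0,1)$ and $\omega=(R-z)/B=1-\nu-\frac1{24\nu}>0$. Then
$$\Phi(z)\ge B^2\left(\tfrac94-\tfrac92\omega^2-(1-\nu)^2\right).$$
If $\nu\ge0.19$, we use $\omega\le1-1/\sqrt6<0.592$. It gives $\frac92\omega^2+(1-\nu)^2<1.578+0.657<\frac94$.

If $\nu<0.19$, we use $\frac1{24\nu}+\frac32\nu\ge\frac12$, which implies $\omega\le(1+\nu)/2$. It gives $\frac92\omega^2+(1-\nu)^2\le(17+2\nu+17\nu^2)/8<\frac94$.

*Case 2: $7h/6<R\le2h$.* By the inequality of means, $(R+d)^2\ge(h+2d)(2R-h)$. Also $h+2d\ge4h/3$. Hence $\sigma\ge z_0-\eta=:z$, where $z_0=(2R-h)/3$ and $\eta=1/(16h)$. By concavity in $R$,
$$\Phi(z_0)=\tfrac12(R-h)(7h-3R)+\tfrac14\ge\tfrac7{24}h^2+\tfrac14\ge\tfrac{17}{12}.$$
Since $R-z_0\le h$, we have $\Phi(z_0)-\Phi(z)\le9\eta(2h+\eta/2)<\frac{17}{12}$.

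*Case 3: $R>2h$.* Then $R\ge2h+\frac12$, so $\sigma$ decreases in $d$. Take $z=((R+h)^2-\frac14)/(9h)$, and put $\varepsilon=\frac72-R/h<\frac32$. We have
$$\Phi(z)=2Rh+h^2-\tfrac92(R-z)^2,\qquad 0<\frac{9(R-z)}h\le\frac{181}{16}-\varepsilon^2 .$$
It therefore suffices to show that $(9(R-z)/h)^2\le144-36\varepsilon$. For $\varepsilon\le0$, this follows from $(181/16)^2<128$. For $0<\varepsilon<\frac32$, we use $\varepsilon^4\le\frac94\varepsilon^2$ to get
$$\left(\tfrac{181}{16}-\varepsilon^2\right)^2\le128-\tfrac{81}4\varepsilon^2\le144-36\varepsilon .$$
The last step is $(\frac92\varepsilon-4)^2\ge0$. ∎

## 4 The most stable division

We now turn the relaxation into prices. For each $t$, a threshold $c_t$ splits time in two. Before the threshold we reward organizations for supplying jobs, and after it for supplying machines.

**Theorem 4.1.** *Every greedy game has a division $\xi$ with $\xi(C)\ge\frac9{11}\mathrm{opt}(C)$ for all $C$. In particular, $\xi$ is $\frac9{11}$-stable. It can be computed in time polynomial in $T$ and the size of the instance, using only the schedule of $\mathcal O$ up to time $T$, the release times, the machine counts and the sizes of completed jobs.*

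*Some greedy game with two organizations, each owning one machine, has no $\alpha$-stable division for any $\alpha>\frac9{11}$.*

**Proof.** Replace by $T+1$ the size of every job that the schedule of $\mathcal O$ has not completed by time $T$. Below, $A$, $U$ and $\bar v$ refer to this modified instance. The first $T$ slots of the schedule are unchanged and still greedy, so Theorem 3.1 gives $v(\mathcal O)\ge\frac9{11}\bar v(\mathcal O)$. No value $A_C(c)$ with $c\le T$ has decreased, so $\bar v(C)$ still bounds the true value $\mathrm{opt}(C)$ from above.

For each $t\le T$, let $c_t$ attain the minimum in $U_{\mathcal O}(t)$, and define
$$\pi_u=\sum_{t=1}^T\big(A_{\{u\}}(c_t)+m_u(t-c_t)\big)\ge0 .$$
Then $\pi(\mathcal O)=\bar v(\mathcal O)$ and $\pi(C)\ge\bar v(C)$ for every $C$. The division $\xi=\pi\cdot v(\mathcal O)/\bar v(\mathcal O)$ has the required properties. If $\bar v(\mathcal O)=0$, we take $\xi=0$.

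In the example opening Section 3, an $\alpha$-stable division would need $9\ge\alpha(5+6)$. ∎

The small horizon of that example matters little. With job sizes $2k$, $2k$, $7k$ and $T=7k$, the same construction gives a ratio tending to $73/89\approx0.820$, compared with $9/11\approx0.818$.

## 5 Stability of the Shapley value

We start from a general observation about games that are minima of finitely many additive games. These are the totally balanced games [4]. Let $\mathcal R_\tau\subseteq\mathcal O$ contain each organization independently with probability $\tau$.

**Proposition 5.1.** *Let $w(C)=\min_{\lambda\in L}\lambda(C)$ for a finite set $L\subset\mathbb R^{\mathcal O}$, and let $\phi^w$ be the Shapley value of $w$. For every coalition $C$,*
$$\phi^w(C)\ge\int_0^1\frac{\mathbb E\,w(C\cap\mathcal R_\tau)}{\tau}\,d\tau .$$

The right side is the potential of Hart and Mas-Colell [2] for the game restricted to $C$. It does not depend on the organizations outside $C$.

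**Proof.** Generate the random order by independent uniform arrival times in $[0,1]$, as in [5]. Conditioning on the arrival time of $u$ gives
$$\phi^w_u=\int_0^1\frac1\tau\,\mathbb E\Big[\mathbf 1_{u\in\mathcal R_\tau}\big(w(\mathcal R_\tau)-w(\mathcal R_\tau\setminus\{u\})\big)\Big]d\tau .$$
Fix a set $S$, and let $\lambda$ attain the minimum in $w(S)$. For $u\in S$ we have $w(S)-w(S\setminus\{u\})\ge\lambda_u$. The sum of these differences over $u\in C\cap S$ is thus at least $\lambda(C\cap S)\ge w(C\cap S)$. Taking $S=\mathcal R_\tau$ completes the proof. ∎

### 5.1 Special case: jobs of equal size

When all jobs have the same size, the choice of greedy schedules does not affect the game. For unit jobs this is [10, Proposition 5.4]. The next theorem therefore applies to the game of REF under any selection rule.

**Theorem 5.2.** *If all jobs have the same size, then a 1-stable division exists, and the Shapley value is $\frac12$-stable. The constant $\frac12$ cannot be increased, even for unit jobs and one machine per organization.*

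**Proof.** Let $p$ be the common size. For a non-preemptive schedule of $C$, let $\mathrm{st}(t)$ be the number of jobs started by time $t$. Let $\mathrm{rel}_C(t)$ be the number released by time $t$. Both are zero for $t<0$. Jobs started in $(t-p,t]$ occupy distinct machines in slot $t+1$, so
$$\mathrm{st}(t)\le\min\big(\mathrm{rel}_C(t),\ \mathrm{st}(t-p)+m_C\big),$$
with equality for a greedy schedule. Also, $W_t=\sum_{s=t-p}^{t-1}\mathrm{st}(s)$. Unrolling the recurrence gives
$$v(C)=\sum_{t=1}^T\ \sum_{s=t-p}^{t-1}\ \min_{0\le i\le T}\big(\mathrm{rel}_C(s-ip)+i\,m_C\big).$$
It also shows that no non-preemptive schedule of any subset of the jobs of $C$ obtains more than $v(C)$.

A sum of minima of additive games is again such a minimum. The additive game attaining the minimum for $\mathcal O$ is a 1-stable division.

Now fix a greedy schedule of $C$. Keep a job if its owner and the owner of its machine both belong to $\mathcal R_\tau$. Each job is kept with probability at least $\tau^2$, and the kept jobs form a schedule for $C\cap\mathcal R_\tau$. Thus $\mathbb E\,v(C\cap\mathcal R_\tau)\ge\tau^2v(C)$, and Proposition 5.1 gives $\phi(C)\ge v(C)/2$.

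For tightness, let $T=1$, give each organization one machine, and release unit jobs at time 0. The value of a coalition is the smaller of its numbers of jobs and machines. For a large $n$, let $k=\lceil n^{2/3}\rceil$. There are:

- one organization $g$ with $n+1$ jobs;
- $n$ *lenders* with no jobs;
- $n-k$ *borrowers* with two jobs each.

Let $C$ consist of $g$ and the lenders, so $v(C)=n+1$. Intuitively, the borrowers use up almost all machines that $g$ could use, yet they are slightly too few to make a lender valuable.

For an organization arriving at time $\tau$, let $X$ be the number of lenders minus the number of borrowers that arrived earlier. Its variance is at most $n/2$. The marginal contribution of $g$ is at most $1+X^+$, and here $\mathbb EX=\tau k$. Hence $\phi_g\le1+k+\sqrt n=o(n)$.

The marginal contribution of a lender is at most 1, and it is 0 if $g$ has not arrived and $X\ge0$. Here $\mathbb EX=\tau(k-1)$. By Chebyshev's inequality, the lender's Shapley value is at most
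$$\frac12+\int_0^1\min\left(1,\ \frac{n}{2\tau^2(k-1)^2}\right)d\tau=\frac12+o(1).$$
Therefore $\phi(C)\le n/2+o(n)$. ∎

### 5.2 Jobs of different sizes

With two job sizes, the value of a coalition depends on its priorities. A small organization can reverse the priorities of two large ones, and it is then charged for the resulting loss.

**Theorem 5.3.** *For every $M\ge1$ there is an instance with three organizations and jobs of sizes 1 and 2 in which, in the game of REF, an organization $c$ has $v(\{c\})=10$ and $\phi_c=(34-M)/3$. Hence the contributions are not $\alpha$-stable in general, for any $\alpha\ge0$.*

**Proof.** Organizations $a$ and $b$ own $M$ machines each, and $c$ owns one. Let $T=12$. The jobs are as follows.

- At each of the times 0, 2 and 4, organization $a$ releases $M+1$ unit jobs.
- At each of the times 6 and 8, organization $b$ releases $M+1$ unit jobs and $c$ releases one.
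- At time 10, organization $a$ releases $2M$ unit jobs and $b$ releases $M$ jobs of size 2.

Every coalition completes each of the first five batches within two slots. Let $\gamma(C)$ be the total waiting time in these batches. Then $\gamma(\{a\})=3$ and $\gamma(\{b\})=\gamma(\{b,c\})=2$, while $\gamma=0$ for all other coalitions.

At time 10, the game is the additive game of utilities without waiting, minus $\gamma$. Nobody has waited in $\{a,b\}$ or in $\{a,b,c\}$. In these two coalitions, the priority of an organization is therefore minus its Shapley value in $\gamma$. The priority of $b$ minus that of $a$ equals
$$3-2=1\quad\text{in }\{a,b\},\qquad \tfrac12(3-2)+\tfrac12(0-2)=-\tfrac12\quad\text{in }\{a,b,c\}.$$

In $\{a,b\}$, the jobs of $b$ start first. Both remaining slots are full, and the last batch yields utility $6M$. In $\{a,b,c\}$, the jobs of $a$ start first. The two slots have $2M+1$ and $M$ busy machines, and the batch yields $5M+2$. In the last batch, $c$ also adds 1 to $\{a\}$ and 0 to $\{b\}$.

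The jobs of $c$, if they do not wait, are worth $6+4=10$. So the marginal contributions of $c$ to $\emptyset$, $\{a\}$, $\{b\}$ and $\{a,b\}$ are $10$, $14$, $10$ and $12-M$. Their Shapley weights are $\frac13,\frac16,\frac16,\frac13$, which gives $\phi_c=(34-M)/3$. This is negative for $M\ge35$. ∎

A constant guarantee returns if coalitions are valued by the relaxed game.

**Corollary 5.4.** *For arbitrary job sizes and any greedy game with $v(\mathcal O)>0$, the Shapley value of $\bar v$, multiplied by $v(\mathcal O)/\bar v(\mathcal O)$, is a $\frac9{22}$-stable division.*

**Proof.** The game $\bar v$ is a minimum of additive games. In an optimal preemptive schedule of $C$, keep each unit of work whose job owner and machine owner both belong to $\mathcal R_\tau$. By (1), $\mathbb E\,\bar v(C\cap\mathcal R_\tau)\ge\tau^2\mathrm{opt}(C)$. Proposition 5.1 gives $\phi^{\bar v}(C)\ge\mathrm{opt}(C)/2$, and by Theorem 3.1 the scaling factor is at least $9/11$. ∎

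## 6 Conclusions

We have separated two reasons for a group to leave a consortium. The first is the inefficiency of greedy scheduling. In the worst case it costs exactly 2/11 of the optimal utility, and a suitable division loses nothing more. The second is the Shapley value itself. For jobs of equal size a fully stable division exists, yet a group may almost double its share by leaving. For two job sizes, the contributions computed by REF can be negative.

Several questions remain. We do not know the best constant in Corollary 5.4. We also do not know whether the Shapley value is $\alpha$-stable for some $\alpha>0$ when every coalition starts its jobs in one common first-come, first-served order. Finally, our analysis relies on sequential jobs and identical machines, and it would be interesting to see what remains of it without these assumptions.
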